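# Convergence rates for regularized mixed variational inequalities without the tangential cone condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove convergence rates for the regularization of monotone mixed variational inequalities with non-monotone perturbations, in reflexive Banach spaces whose duality mapping is uniformly monotone of power $s\ge2$. No tangential cone condition and no smallness of the source element are required. We assume a Taylor expansion of order $1+\nu$ at the solution, an adjoint source condition of Hölder order $\theta\in(0,1]$, and either inverse-strong monotonicity of the operator or a quadratic upper bound for the convex functional at the solution. The rates hold for an a priori parameter choice and for an a posteriori choice that does not use $\nu$ or $\theta$. For inverse-strongly monotone operators they match a worst-case lower bound valid for all methods, except on one critical curve in the region $\nu<1$, $\theta<1$, where an arbitrarily small part of the exponent is lost.

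**Keywords:** monotone mixed variational inequality, non-monotone perturbations, regularization, tangential cone condition, optimal convergence rate

## 1 Introduction

Let $X$ be a real reflexive Banach space with strictly convex dual $X^*$. Let $A:X\to X^*$ be monotone and hemicontinuous, let $\varphi:X\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous, and let $f\in X^*$. We seek $x_0\in\operatorname{dom}\varphi$ with

$$\langle Ax_0-f,x-x_0\rangle+\varphi(x)-\varphi(x_0)\ge0,\quad\forall x\in X.\tag{1}$$

The solution set $S_0$ is assumed to be non-empty. Operator equations correspond to $\varphi=0$, and variational inequalities on a closed convex set $K$ to the indicator function $\varphi=I_K$. We use the following classical existence result (see [1, 2]).

**Theorem 1.1.** *If $(\langle Ax,x-y\rangle+\varphi(x))/\|x\|\to\infty$ as $\|x\|\to\infty$ for some $y\in\operatorname{dom}\varphi$, then (1) is solvable for every $f$.*

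For $s\ge2$, the generalized duality mapping $U^s$ is determined by $\langle U^s(x),x\rangle=\|x\|^s$ and $\|U^s(x)\|=\|x\|^{s-1}$. We assume throughout that

$$\langle U^s(x)-U^s(y),x-y\rangle\ge m_s\|x-y\|^s,\quad\forall x,y\in X,\tag{2}$$

with $0<m_s\le1$. This holds in Hilbert spaces with $s=2$, and in $L^s$ and $\ell^s$ with $m_s=2^{2-s}$.

Problem (1) is ill-posed in general. Its data are known only through approximations with the following properties.

**(D1)** $\|f_\delta-f\|\le\delta$.

**(D2)** $A_h:X\to X^*$ is any map with $\|A_hx-Ax\|\le hg(\|x\|)$, where $0\le g(t)\le g_0+g_1t^{s-1}$.

**(D3)** $\varphi_\varepsilon$ is convex and lower semicontinuous, $\operatorname{dom}\varphi_\varepsilon=\operatorname{dom}\varphi$, and $|\varphi_\varepsilon(x)-\varphi(x)|\le\varepsilon d(\|x\|)$ on this set, where $d\ge0$ is nondecreasing.

Fix $x_*\in X$ and $\mu\ge h$, and put $\tau=(h,\delta,\varepsilon)$ and $\sigma=\mu+\delta$. Building on Liskovets [3], Thuy [4] defined regularized solutions $x_\alpha^\tau\in\operatorname{dom}\varphi$ by

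$$\langle A_hx_\alpha^\tau+\alpha U^s(x_\alpha^\tau-x_*)-f_\delta,x-x_\alpha^\tau\rangle+\varphi_\varepsilon(x)-\varphi_\varepsilon(x_\alpha^\tau)\ge-\mu g(\|x_\alpha^\tau\|)\|x-x_\alpha^\tau\|,\quad\forall x\in X.\tag{3}$$

A solution exists for every $\alpha>0$, as in [4, Lemma 2.1]. Indeed, Theorem 1.1 applies to $(A+\alpha U^s(\cdot-x_*),f_\delta,\varphi_\varepsilon)$ because $\varphi_\varepsilon$ has a continuous affine minorant, and the resulting element satisfies (3) by (D2). Solutions of (3) need not be unique, and our estimates hold for all of them.

The rate theorem [4, Theorem 2.3] assumes that $A$ is inverse-strongly monotone, that is, $\langle Ax-Ay,x-y\rangle\ge m_A\|Ax-Ay\|^2$ with $m_A>0$. It also assumes the tangential cone condition of Hanke, Neubauer and Scherzer [5],

$$\|Ax-Ax_0-A'(x_0)(x-x_0)\|\le\tilde\tau\|Ax-Ax_0\|,\tag{4}$$

and the source condition

$$U^s(x_0-x_*)=A'(x_0)^*z.\tag{5}$$

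The best rate it gives is $O((\sigma+\varepsilon)^{1/(3s)})$.

For $\varphi=I_K$ in a Hilbert space, with only $f$ perturbed, Plato and Hofmann [6] improved an estimate of Liu and Nashed [7] to $O(\delta^{1/3})$. They keep inverse-strong monotonicity and (5). Instead of (4) they require an $L$-Lipschitz derivative and the smallness condition $L\|z\|<2$.

For equations, Hofmann, Kaltenbacher and Resmerita [8] obtain rates from variational source conditions, or from approximate source conditions combined with a range invariance assumption. Grasmair and Hildrum [9] carry the variational approach over to Banach spaces. Conditions on derivatives of order about $s$ occur in Buong's work on monotone equations (cf. [10]); in the form known to us, they require the intermediate derivatives to vanish at $x_0$. For Tikhonov's method, Boţ and Hofmann [11] pointed out that, with only a quadratic bound on the Taylor remainder, rates were known just for a small source element and were missing for weaker source conditions.

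We show that for (3), ordinary smoothness of $A$ can replace (4), without any smallness condition and under source conditions weaker than (5). For $x_0\in S_0$ put

$$\Delta(x)=\langle Ax-Ax_0,x-x_0\rangle,\qquad D(x)=\varphi(x)-\varphi(x_0)+\langle Ax_0-f,x-x_0\rangle.$$

Both quantities are non-negative. Let $\nu>0$, $0<\theta\le1$, $0<r\le1$, $L\ge1$ and $M\ge\max\{\|x_0\|,\|x_*\|\}$. The constant $L$ may be arbitrarily large. Our hypotheses at $x_0$ are the following.

**(A)** With $k=\lceil\nu\rceil$, there are $j$-linear maps $P_j:X^j\to X^*$ of norm at most $L$ such that, writing $P_j(v)=P_j(v,\dots,v)$,

$$\Big\|A(x_0+v)-Ax_0-\sum_{j=1}^kP_j(v)\Big\|\le L\|v\|^{1+\nu},\quad\|v\|\le r.$$

We write $T=P_1=A'(x_0)$.

**(B)** One of the following inequalities holds on the whole ball $\|x-x_0\|\le r$:

$$\textbf{(B1)}\quad\|Ax-Ax_0\|^2\le L\Delta(x);\qquad\qquad\textbf{(B2)}\quad D(x)\le L\|x-x_0\|^2.$$

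**(C)** There is $u\in X^*$ with $\langle u-U^s(x_0-x_*),x-x_0\rangle\le LD(x)$ for all $x\in X$, such that for each $t\in(0,1]$ some $z_t\in X$ satisfies

$$\|u-T^*z_t\|\le t,\qquad\|z_t\|\le Lt^{1-1/\theta}.$$

Condition (A) holds if $A^{(k)}$ is Hölder continuous with exponent $\nu-k+1$ near $x_0$. Thus a Lipschitz derivative gives $\nu=1$. Inverse-strong monotonicity implies (B1). Condition (B2) holds if $\varphi$ has a Lipschitz gradient near $x_0$, in particular for equations.

The basic choice in (C) is $u=U^s(x_0-x_*)$. Then (C) is an approximate source condition (cf. [8]), and for $\theta=1$ it is equivalent to (5) with $\|z\|\le L$, by weak compactness. In a Hilbert space, spectral truncation shows that it holds for some $L$ if $x_0-x_*$ is in the range of $(T^*T)^{\theta/2}$. Other choices of $u$ cover, for $\varphi=I_K$, projected source conditions $x_0=P_K(x_*+u)$ as in Neubauer [12].

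**Definition 1.1.** Put $a=(s-1)/\theta$ and

$$\gamma_1=2a+1,\quad\gamma_2=(s-1)\Big(2+\frac1\nu\Big),\quad\gamma_3=a\Big(1+\frac1\nu\Big),\quad\gamma_*=\max\{\gamma_1,\gamma_2,\gamma_3\}.$$

The parameters are *critical* if $\gamma_2=\gamma_3\ge\gamma_1$, which is possible only when $\nu<1$ and $\theta<1$. In the critical case let $\gamma$ be any number larger than $\gamma_*$. Otherwise let $\gamma=\gamma_*$. Put $b=\gamma-s+1$.

Under (A)–(C) we prove the rate $O(\sigma^{1/\gamma}+\varepsilon^{1/(\gamma+1)})$ in Theorems 2.1 and 2.2. Theorem 2.3 shows that no method has better exponents than $1/\gamma_*$ and $1/(\gamma_*+1)$ under (A), (B1) and (C). Three special cases are listed below.

| Space | Smoothness | Source order | Rate |
|---|---|---|---|
| Hilbert | $\nu=1$ | $0<\theta\le1$ | $\sigma^{\theta/(2+\theta)}+\varepsilon^{\theta/(2+2\theta)}$ |
| any $s\ge2$ | $\nu=1$ | $\theta=1$ | $\sigma^{1/(3s-3)}+\varepsilon^{1/(3s-2)}$ |
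| any $s\ge2$ | $\nu\ge s-1$ | $\theta=1$ | $\sigma^{1/(2s-1)}+\varepsilon^{1/(2s)}$ |

In particular, a Lipschitz derivative in place of (4) already gives better exponents than $1/(3s)$.

## 2 Main result

In Lemmas 2.1 and 2.2 and Theorem 2.1, the constants $C$ and $C_i$ depend only on $s,m_s,\nu,\theta,\gamma,L$ and $M$. We write

$$E(x)=Ax-Ax_0-T(x-x_0).$$

The first lemma shows that monotonicity itself restricts this remainder. It starts from the two-point case of the transportation formula for enlargements of monotone operators, due to Burachik, Sagastizábal and Svaiter (see [13]).

**Lemma 2.1.** *Assume (A). There is $C_1\ge1$ with the following property. If $\|x-x_0\|=\eta\le r/2$, $0<\xi\le\rho\le\eta$, and $e\in X$ satisfies $\|e\|\le1$ and $\|T^*e\|\le\Lambda$, then*

$$|\langle E(x),e\rangle|\le C_1\Big[\frac{\Delta(x)}{\xi}+\eta\Big(\frac{\xi\Lambda}{\rho}+\xi+\rho^\nu\Big)\Big].\tag{6}$$

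**Proof.** Put $v=x-x_0$ and $t_0=\rho/\eta\le1$. For $0\le t\le t_0$ let $x_t=x_0+tv$ and $f_t=(1-t)Ax_0+tAx$. For every $y\in X$, expansion and monotonicity give

$$\begin{aligned}\langle Ay-f_t,y-x_t\rangle&=(1-t)\langle Ay-Ax_0,y-x_0\rangle+t\langle Ay-Ax,y-x\rangle-t(1-t)\Delta(x)\\&\ge-t_0\Delta(x).\end{aligned}\tag{7}$$

Take $y=y_\pm=x_t\pm\xi e$. Then $\|y_\pm-x_0\|\le2\rho\le r\le1$. For $j\ge2$, multilinearity yields

$$\|P_j(tv\pm\xi e)-t^jP_j(v)\|\le jL(2\rho)^{j-1}\xi\le2jL\rho\xi.$$

Moreover, $|\langle Te,e\rangle|\le\Lambda$ and $f_t=Ax_0+tTv+tE(x)$. Consider the real polynomial

$$\psi(t)=t\langle E(x),e\rangle-\sum_{j=2}^kt^j\langle P_j(v),e\rangle.$$

By (A) and the preceding relations,

$$|\langle Ay_\pm-f_t,e\rangle+\psi(t)|\le\xi\Lambda+C(\xi\rho+\rho^{1+\nu}).$$

By (7), $\pm\langle Ay_\pm-f_t,e\rangle\ge-t_0\Delta(x)/\xi$. Using both signs, we obtain

$$\max_{[0,t_0]}|\psi|\le\frac{t_0\Delta(x)}{\xi}+\xi\Lambda+C(\xi\rho+\rho^{1+\nu}).$$

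Markov's inequality for polynomials of degree at most $k$ gives $|\psi'(0)|\le2k^2t_0^{-1}\max_{[0,t_0]}|\psi|$. Since $\psi'(0)=\langle E(x),e\rangle$, (6) follows. □

Next we split the source element into dyadic pieces and apply (6) to each piece with its own $\rho$ and $\xi$. The outcome plays the role of the variational source conditions assumed in [8, 9].

**Lemma 2.2.** *Assume (A) and (C). There is $C_2\ge1$ such that for each $\eta\in(0,r/2]$ there exists $z\in X$ with $\|z\|\le C_2\eta^{s-1-a}$ and*

$$|\langle u,x-x_0\rangle-\langle Ax-Ax_0,z\rangle|\le\frac{m_s}{4}\eta^s+C_2\eta^{-b}\Delta(x)\quad\text{whenever }\|x-x_0\|=\eta.\tag{8}$$

**Proof.** Put $\omega=\eta^{s-1}$ and choose the integer $n\ge1$ with

$$m_s\omega/16<2^{-n}\le m_s\omega/8.\tag{9}$$

Let $z^{(0)}=0$, and for $1\le j\le n$ let $z^{(j)}$ be the element given by (C) for $t=2^{-j}$. If $\theta=1$, we take all these elements equal to one solution of $T^*z=u$ with norm at most $L$. Put $z=z^{(n)}$. Then $\|z\|\le C\omega^{1-1/\theta}=C\eta^{s-1-a}$. The left-hand side of (8) equals

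$$|\langle u-T^*z,x-x_0\rangle-\langle E(x),z\rangle|\le\frac{m_s}{8}\eta^s+|\langle E(x),z\rangle|.\tag{10}$$

Let $\Lambda_j=2^{-j/\theta}$ and $C_3=3L^22^{1/\theta}$. By (C), and by $\|T\|\le L$ when $j=1$, we can write

$$z^{(j)}-z^{(j-1)}=C_3\Lambda_j^{\theta-1}e_j,\qquad\|e_j\|\le1,\quad\|T^*e_j\|\le\Lambda_j.$$

Let $\pi_j=\min\{j,n+1-j\}^{-2}$, so that $\sum_j\pi_j\le4$. With $\kappa=m_s/(96C_1C_3)$, define

$$\lambda_j=\kappa\pi_j\omega\Lambda_j^{1-\theta},\qquad\rho_j=\min\{\eta,\lambda_j^{1/\nu}\},\qquad\xi_j=\lambda_j\min\{1,\rho_j/\Lambda_j\}.$$

From (9) we have $\omega\le16\Lambda_j^\theta/m_s$. Hence $\lambda_j\le\Lambda_j$, and so $\xi_j\le\rho_j\le\eta$. Each of the numbers $\xi_j\Lambda_j/\rho_j$, $\xi_j$ and $\rho_j^\nu$ is at most $\lambda_j$. Lemma 2.1 therefore gives

$$|\langle E(x),z\rangle|\le C_1C_3\sum_j\Lambda_j^{\theta-1}\Big(\frac{\Delta(x)}{\xi_j}+3\eta\lambda_j\Big)\le C_1C_3\,\Sigma\,\Delta(x)+\frac{m_s}{8}\eta^s,\tag{11}$$

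where $\Sigma=\sum_j\Lambda_j^{\theta-1}/\xi_j$. When $\theta=1$, we have $e_j=0$ for $j\ge2$, and we keep only the term $j=1$ in these sums.

It remains to prove $\Sigma\le C\eta^{-b}$. Since $\Lambda_j\le1$ and $\eta\le1$,

$$\xi_j^{-1}\le\eta^{-1}\lambda_j^{-1}+\Lambda_j\lambda_j^{-1-1/\nu}.$$

Consequently,

$$\Sigma\le C\eta^{-1}\omega^{-1}\sum_j\pi_j^{-1}2^{2j(1/\theta-1)}+C\omega^{-1-1/\nu}\sum_j\pi_j^{-1-1/\nu}2^{j(\gamma_3-\gamma_2)/(s-1)}.\tag{12}$$

For fixed $m>0$ and $\beta\in\mathbb R$, the sum $\sum_{j=1}^n\pi_j^{-m}2^{j\beta}$ is $O(2^{n\beta})$ if $\beta>0$, is $O(1)$ if $\beta<0$, and is at most $n^{2m+1}$ if $\beta=0$. Also $2^n\le C/\omega$ by (9).

Thus the first term in (12) is at most $C\eta^{-1}\omega^{1-2/\theta}=C\omega\eta^{-\gamma_1}$. This includes $\theta=1$, where the sum has one term. The second term is at most $C\omega\eta^{-\max\{\gamma_2,\gamma_3\}}$ if $\gamma_2\ne\gamma_3$. If $\gamma_2=\gamma_3$, an additional power of $|\ln\eta|$ appears, but then $\gamma>\gamma_2$ by Definition 1.1.

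In every case $\Sigma\le C\omega\eta^{-\gamma}=C\eta^{-b}$. Together with (10) and (11), this proves (8). □

To state the error estimate, put $G=1+2g_0+2^{s-1}g_1(M+1)^{s-1}+d(M+1)$ and

$$N(\alpha)=\max\Big\{\Big(\frac{16G\sigma}{m_s\alpha}\Big)^{1/(s-1)},\Big(\frac{16G\varepsilon}{m_s\alpha}\Big)^{1/s}\Big\},\qquad\Gamma=\sigma^{1/\gamma}+\varepsilon^{1/(\gamma+1)}.$$

**Theorem 2.1.** *Assume (2) and (D1)–(D3), and let $x_0\in S_0$ satisfy (A), (B) and (C). Let $\gamma$ and $b$ be as in Definition 1.1. Then $x_0$ is the $x_*$-minimal norm solution of (1). There is $C_0>0$ such that every solution of (3) satisfies*

$$\|x_\alpha^\tau-x_0\|\le\max\{C_0\alpha^{1/b},N(\alpha)\}\tag{13}$$

*whenever the right-hand side is at most $r/2$. In particular, if $\alpha\sim\Gamma^b$, then*

$$\|x_\alpha^\tau-x_0\|=O\big((\mu+\delta)^{1/\gamma}+\varepsilon^{1/(\gamma+1)}\big)\quad\text{as }\mu+\delta+\varepsilon\to0^+.\tag{14}$$

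**Proof.** Let $\eta$ be the right-hand side of (13), and put $c=C_0^{-b}$. Then

$$\alpha\le c\eta^b,\qquad G\sigma\le\frac{\alpha m_s}{16}\eta^{s-1},\qquad G\varepsilon\le\frac{\alpha m_s}{16}\eta^s.\tag{15}$$

Take $z$ from Lemma 2.2 and put $R=C_2\eta^{s-1-a}\ge1$. Since $b\ge2a+2-s$,

$$\alpha R^2\le cC_2^2\eta^s.\tag{16}$$

For $C_0$ large enough we therefore have

$$\alpha R<\eta,\qquad\alpha L\le1,\qquad C_2\alpha\eta^{-b}\le\tfrac12.\tag{17}$$

Let $w=0$ if (B1) holds and $w=z$ otherwise, and put $y=x_0+\alpha w$. In both cases $\|y-x_0\|<\eta$ and $D(y)\le L\alpha^2R^2$. In particular, $y\in\operatorname{dom}\varphi$.

Suppose that a solution $\hat x$ of (3) has $\|\hat x-x_0\|>\eta$. Choose $\lambda\in(0,1)$ so that $x=y+\lambda(\hat x-y)$ satisfies $\|x-x_0\|=\eta$. We first transfer the inequality from $\hat x$ to $x$. Testing (3) with $y$ and using (D1) and (D2) gives

$$\langle A\hat x+\alpha U^s(\hat x-x_*)-f,\hat x-y\rangle+\varphi_\varepsilon(\hat x)-\varphi_\varepsilon(y)\le\big(\delta+2\mu g(\|\hat x\|)\big)\|\hat x-y\|.\tag{18}$$

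We have $\|\hat x\|^{s-1}\le2^{s-2}\big((M+1)^{s-1}+\|\hat x-x\|^{s-1}\big)$, and $2^{s-1}g_1\mu\le G\sigma\le\alpha m_s$. Hence

$$\delta+2\mu g(\|\hat x\|)\le G\sigma+\alpha m_s\|\hat x-x\|^{s-1}.$$

The vector $x-y$ is a positive multiple of $\hat x-x$. Monotonicity and (2) therefore give

$$\langle A\hat x-Ax+\alpha U^s(\hat x-x_*)-\alpha U^s(x-x_*),x-y\rangle\ge\alpha m_s\|\hat x-x\|^{s-1}\|x-y\|.$$

By convexity, $\varphi_\varepsilon(x)-\varphi_\varepsilon(y)\le\lambda(\varphi_\varepsilon(\hat x)-\varphi_\varepsilon(y))$. Multiply (18) by $\lambda$ and insert these three estimates. The terms containing $\|\hat x-x\|$ cancel. With $\|x-y\|\le2\eta$, (D3) and (15), we obtain

$$\langle Ax+\alpha U^s(x-x_*)-f,x-y\rangle+\varphi(x)-\varphi(y)\le2G\sigma\eta+2G\varepsilon\le\frac{\alpha m_s}{4}\eta^s.\tag{19}$$

The left-hand side of (19) equals

$$\Delta(x)+D(x)-D(y)-\alpha\langle Ax-Ax_0,w\rangle+\alpha\langle U^s(x-x_*),x-x_0\rangle-\alpha^2\langle U^s(x-x_*),w\rangle.$$

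By (2), (C) and (8),

$$\langle U^s(x-x_*),x-x_0\rangle\ge\frac34m_s\eta^s+\langle Ax-Ax_0,z\rangle-C_2\eta^{-b}\Delta(x)-LD(x).$$

Using (17) and $\|U^s(x-x_*)\|\le(2M+1)^{s-1}$, we deduce from (19) that

$$\frac12\Delta(x)+\frac{\alpha m_s}{2}\eta^s\le\alpha\langle Ax-Ax_0,w-z\rangle+\big(L+(2M+1)^{s-1}\big)\alpha^2R^2.$$

The first term on the right vanishes if $w=z$. Under (B1) it is at most

$$\alpha R\sqrt{L\Delta(x)}\le\tfrac12\Delta(x)+\tfrac12L\alpha^2R^2.$$

In both cases (16) leads to

$$m_s/2\le\big(2L+(2M+1)^{s-1}\big)cC_2^2.$$

This is false for $C_0$ large enough, which proves (13).

Since $\sigma\le\Gamma^{b+s-1}$ and $\varepsilon\le\Gamma^{b+s}$, the choice $\alpha\sim\Gamma^b$ gives $N(\alpha)=O(\Gamma)$. This proves (14).

Finally, let $x_\alpha$ solve (3) with exact data and $\mu=0$. By (13), $x_\alpha\to x_0$ as $\alpha\to0$. For $x\in S_0$, inequalities (1) and (3) and monotonicity give $\langle U^s(x_\alpha-x_*),x-x_\alpha\rangle\ge0$. Hence $\|x_\alpha-x_*\|\le\|x-x_*\|$, and in the limit $\|x_0-x_*\|\le\|x-x_*\|$. The minimizer is unique because $S_0$ is convex and (2) makes $X$ strictly convex. □

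The choice $\alpha\sim\Gamma^b$ depends on $\nu$ and $\theta$. We remove this dependence by Lepskii's balancing principle [14], which was applied to Lavrentiev regularization in [8].

Let $\sigma+\varepsilon>0$ be small and put $\alpha_j=2^{-j}$. Let $J$ be the largest $j\ge0$ with $N(\alpha_j)\le1/|\ln(\sigma+\varepsilon)|$. For $0\le j\le J$ pick any solution $x^{(j)}$ of (3) with $\alpha=\alpha_j$, and set

$$\ell=\min\big\{j\le J:\ \|x^{(j)}-x^{(i)}\|\le2N(\alpha_i)\ \text{ for all }j\le i\le J\big\}.\tag{20}$$

Besides the data and the noise levels, this rule uses only $s$, $m_s$ and $G$.

**Theorem 2.2.** *Under the assumptions of Theorem 2.1,*

$$\|x^{(\ell)}-x_0\|=O\big((\mu+\delta)^{1/\gamma}+\varepsilon^{1/(\gamma+1)}\big)\quad\text{as }\mu+\delta+\varepsilon\to0^+.$$

**Proof.** Let $m\ge0$ be the least integer with $C_0\alpha_m^{1/b}\le N(\alpha_m)$. For small noise, $m\ge1$. For every $\alpha>0$,

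$$N(\alpha_m)\le2N(\alpha_{m-1})\le2\max\{C_0\alpha^{1/b},N(\alpha)\}.$$

The second inequality follows from the monotonicity of $N$ if $\alpha\le\alpha_{m-1}$, and from the minimality of $m$ otherwise. Taking $\alpha=\Gamma^b$ gives $N(\alpha_m)=O(\Gamma)$. Thus, for small noise, $m\le J$ and $N(\alpha_J)\le r/2$.

By (13), $\|x^{(i)}-x_0\|\le N(\alpha_i)$ for $m\le i\le J$. So $m$ belongs to the set in (20), and $\ell\le m$. It follows that

$$\|x^{(\ell)}-x_0\|\le\|x^{(\ell)}-x^{(m)}\|+\|x^{(m)}-x_0\|\le3N(\alpha_m)=O(\Gamma).\qquad□$$

We now show that each of the numbers $\gamma_1,\gamma_2,\gamma_3$ is a real obstruction, already in dimension two.

**Theorem 2.3.** *Let $s\ge2$, $\nu>0$ and $0<\theta\le1$. Let $X=\mathbb R^2$ with the $\ell^s$ norm, $g=d\equiv1$ and $r=M=1$. There is $L=L(s,\nu,\theta)$ with the following property. Whenever*

$$\eta:=\max\{\delta^{1/\gamma_*},h^{1/\gamma_*},\varepsilon^{1/(\gamma_*+1)}\}\in(0,\tfrac12],$$

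*there are an element $x_*$ and two problems (1) with inverse-strongly monotone operators such that:*

*(i) their $x_*$-minimal norm solutions satisfy (A), (B1) and (C), and are at least $\eta$ apart;*

*(ii) one triple $(A_h,f_\delta,\varphi_\varepsilon)$ satisfies (D1)–(D3) for both problems.*

*Hence every reconstruction method has error at least $\eta/2$ for one of the two problems.*

**Proof.** Write $x=(t_1,t_2)$, so that $U^s(x)=(|t_1|^{s-2}t_1,|t_2|^{s-2}t_2)$. We shall construct $A$, $\varphi$, $x_*$, a point $\bar x$ with second coordinate $\eta$ and $\|\bar x\|\le1$, and a number $0\le\zeta\le\eta^{\gamma_*}$ such that

$$0\in A0+\partial\varphi(0),\qquad(0,\zeta)\in A\bar x+\partial\varphi(\bar x).\tag{21}$$

Conditions (A), (B1) and (C) will hold at $x_0=0$ and at $x_0=\bar x$, with $u=U^s(x_0-x_*)$ and $L$ independent of $\eta$.

Such a construction suffices. With this choice of $u$, the three conditions do not involve $f$ or $\varphi$, and they are unaffected by adding a constant to $A$. According to which noise level determines $\eta$, we use the following pair of triples (operator, right-hand side, functional).

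- If $\eta^{\gamma_*}=\delta$, take $(A,0,\varphi)$ and $(A,(0,\zeta),\varphi)$.
- If $\eta^{\gamma_*}=h$, take $(A,0,\varphi)$ and $(A-(0,\zeta),0,\varphi)$.
- If $\eta^{\gamma_*+1}=\varepsilon$, take $(A,0,\varphi+\zeta|t_2|)$ and $(A,0,\varphi+\zeta|t_2-\eta|)$. The two functionals differ by at most $\zeta\eta\le\varepsilon$.

By (21), $0$ solves the first problem and $\bar x$ solves the second. They are the $x_*$-minimal norm solutions by Theorem 2.1. The first triple is admissible as data for both problems.

To verify (C), note that it holds if $u=T^*z$ and either $\|z\|\le L$ or, for some $\lambda>0$,

$$\|u\|\le\lambda^\theta,\qquad\|z\|\le\lambda^{\theta-1}.\tag{22}$$

In the latter case take $z_t=0$ for $t\ge\lambda^\theta$ and $z_t=z$ otherwise.

*Case 1: $\gamma_*=\gamma_1$.* Put $\lambda=\eta^a$, $\varphi(x)=|t_1|$, $x_*=0$, $\bar x=(0,\eta)$ and

$$Ax=(\lambda^2t_1+\lambda t_2,\,-\lambda t_1+\lambda^2t_2).$$

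With $|\cdot|$ the Euclidean norm, $\langle Av,v\rangle=\lambda^2|v|^2$ and $\|Av\|^2\le2|Av|^2\le4\lambda^2|v|^2$. So $A$ is inverse-strongly monotone with constant $1/4$, and (A) holds by linearity.

Since $\partial\varphi(\bar x)=[-1,1]\times\{0\}$, (21) holds with $\zeta=\lambda^2\eta=\eta^{\gamma_1}$. At $0$ we have $u=0$. At $\bar x$ we have $u=(0,\lambda^\theta)$, and $z=(A^*)^{-1}u$ satisfies (22).

For the other two cases, fix $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi(0)=1$. Given $\lambda>0$ with $\rho:=\lambda^{1/\nu}\le\eta$, put

$$q(t)=\lambda\chi\big((t-\eta)/\rho\big).$$

Then $q(0)=0$, $q(\eta)=\lambda$ and $0\le q\le1$. Since $\lambda=\rho^\nu$, the derivatives of $q$ and $q^2$ up to order $k-1$ are bounded independently of $\eta$. So are the $(\nu-k+1)$-Hölder constants of their derivatives of order $k-1$. By Taylor's formula, the operators below satisfy (A) at every point with a uniform $L$.

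*Case 2: $\gamma_*=\gamma_2$.* Here $\gamma_2\ge\gamma_1\ge2s-1$, so $\nu\le s-1$, and we may take $\lambda=\eta^{s-1}$. Put $\varphi=0$, $x_*=(-1,0)$ and

$$Ax=\Big(t_1+\int_0^{t_2}q,\ \int_0^{t_2}q^2\Big).\tag{23}$$

Then $A'(x)v=(v_1+qv_2,q^2v_2)$, where $q=q(t_2)$. Since $|q|\le1$,

$$\langle A'(x)v,v\rangle\ge\tfrac12(v_1^2+q^2v_2^2)\ge\tfrac1{10}(|v_1|+2|qv_2|)^2\ge\tfrac1{10}\|A'(x)v\|^2.$$

Integration along segments and Jensen's inequality show that $A$ is inverse-strongly monotone with constant $1/10$.

Let $Q=\int_0^\eta q\le\lambda\eta$ and $\bar x=(-Q,\eta)$. Then (21) holds with $\zeta=\int_0^\eta q^2\le\lambda^2\rho=\eta^{\gamma_2}$. At $0$ we have $u=(1,0)=A'(0)^*(1,0)$. At $\bar x$ we have $u=((1-Q)^{s-1},\lambda)=A'(\bar x)^*z$, where

$$z_1=(1-Q)^{s-1},\qquad z_2=(1-z_1)/\lambda\in[0,(s-1)\eta].$$

Thus (C) holds at both points.

*Case 3: $\gamma_*=\gamma_3$.* Here $\gamma_3\ge\gamma_1$ gives $\nu<1\le a$, so we may take $\lambda=\eta^a$. Put $\varphi=0$, $x_*=0$, $\bar x=(0,\eta)$ and $Ax=(0,\int_0^{t_2}q)$. Since $0\le q\le1$, this operator is inverse-strongly monotone with constant $1$.

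Relation (21) holds with $\zeta=\int_0^\eta q\le\lambda\rho=\eta^{\gamma_3}$. At $0$ we have $u=0$. At $\bar x$, (22) holds with $u=(0,\lambda^\theta)$ and $z=(0,\lambda^{\theta-1})$. □

**Remark 2.1.** The estimates of Theorems 2.1 and 2.2 are uniform over all problems with the same constants in the hypotheses. So, for non-critical parameters, method (3) with $\mu=h$ is order optimal on the class in Theorem 2.3. For critical parameters we obtain every smaller exponent, but not the endpoint. We do not claim optimality on subclasses, such as equations or gradient operators.

**Remark 2.2.** Our hypotheses do not imply (4). Take (23) with $q=\sin$, $\varphi=0$, $f=0$, $x_0=0$ and $x_*=(-\varrho,0)$, where $\varrho>0$. Then (A) holds for every $\nu$, and (B1) and (5) hold. On the curve $t_1=\cos t_2-1$, however, $\|Ax\|\sim|t_2|^3/3$ while $\|E(x)\|\sim t_2^2/2$ as $t_2\to0$. Thus (4) fails in every neighbourhood of $x_0$. Every source element has norm at least $\varrho^{s-1}$, so the smallness condition of [6] also fails for large $\varrho$.

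**Remark 2.3.** The proof also covers the hypotheses of [4, Theorem 2.3]. If (4) and (B1) hold near $x_0$, then $\|E(x)\|\le\tilde\tau\sqrt{L\Delta(x)}$. By (10) and Young's inequality, (8) holds with $\gamma=\gamma_1$, without (A). The operator in Case 1 of Theorem 2.3 is linear, so (4) cannot give a better exponent. Hence (4) brings no gain in the worst-case rate once $\nu$ is so large that $\gamma=\gamma_1$.

**Remark 2.4.** In [6], the operator is inverse-strongly monotone, with Lipschitz derivative, only on the constraint set $K$. The smallness condition can be removed there too. Let $x\in K$, $\|x-x_0\|=\eta$ and $0<t\le1$. By monotonicity, $\Delta(x_0+t(x-x_0))\le t\Delta(x)$. Taylor's formula on this part of the segment, together with (B1), gives

$$\|E(x)\|\le2\sqrt{L\Delta(x)/t}+Lt\eta^2.$$

Fix $t$ with $Lt\|z\|\le1/8$, where $z$ is the element in (5). Young's inequality yields (8) on $K$ with $s=b=2$. Under (B1), the proof of Theorem 2.1 evaluates $A$ only on $K$. So the rate $O(\delta^{1/3})$ of [6, Corollary 4.8] holds for source elements of any size.

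**Remark 2.5.** Condition (B) cannot simply be omitted. In $\mathbb R^2$ take $Ax=(t_2,-t_1)$, $\varphi(x)=|t_1|$ and $x_*=0$. For $f=0$ the minimal norm solution is $0$. For $f=(0,\delta)$ with $0<\delta\le1$, the only solution is $(-\delta,1)$. Both satisfy (A) and (C) with $\theta=1$ and constants independent of $\delta$. So no uniform error bound tending to zero is possible.

## References

1. Browder, FE: On the unification of the calculus of variations and the theory of monotone nonlinear operators in Banach spaces. Proc Natl Acad Sci USA **56**, 419–425 (1966)
2. Ekeland, I, Temam, R: Convex Analysis and Variational Problems. North-Holland, Amsterdam (1976)
3. Liskovets, OA: Regularization for ill-posed mixed variational inequalities. Soviet Math Dokl. **43**, 384–387 (1991)
4. Thuy, NTT: Regularization of ill-posed mixed variational inequalities with non-monotone perturbations. J Inequal Appl. **2011**, 25 (2011)
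5. Hanke, M, Neubauer, A, Scherzer, O: A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. Numer Math. **72**, 21–37 (1995)
6. Plato, R, Hofmann, B: Convergence rates of a penalized variational inequality method for nonlinear monotone ill-posed equations in Hilbert spaces. arXiv:1806.00743 (2018)
7. Liu, F, Nashed, MZ: Regularization of nonlinear ill-posed variational inequalities and convergence rates. Set-Valued Anal. **6**, 313–344 (1998)
8. Hofmann, B, Kaltenbacher, B, Resmerita, E: Lavrentiev's regularization method in Hilbert spaces revisited. Inverse Probl Imaging **10**, 741–764 (2016)
9. Grasmair, M, Hildrum, F: Subgradient-based Lavrentiev regularisation of monotone ill-posed problems. arXiv:2005.08917 (2020)
10. Buong, N: Discrepancy principle and convergence rates in regularization of monotone ill-posed problems. Ukrainian Math J. **55** (2003)
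11. Boţ, RI, Hofmann, B: An extension of the variational inequality approach for nonlinear ill-posed problems. arXiv:0909.5093 (2009)
12. Neubauer, A: Tikhonov-regularization of ill-posed linear operator equations on closed convex sets. J Approx Theory **53**, 304–320 (1988)
13. Burachik, RS, Svaiter, BF: ε-Enlargements of maximal monotone operators in Banach spaces. Set-Valued Anal. **7**, 117–132 (1999)
14. Lepskii, OV: On a problem of adaptive estimation in Gaussian white noise. Theory Probab Appl. **35**, 454–466 (1990)
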